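# A SHARP DRIFT CONDITION FOR DYNAMIC STOCHASTIC APPROXIMATION PROCESSES

Claude

*Autonomous unpublished manuscript*

The root of a regression function on $R^d$ moves by $\theta_{n+1}=g_n(\theta_n)+v_n$, where $g_n$ is known and $\gamma_n$-Lipschitz, and the unknown $v_n$ is bounded by a multiple of a known $\delta_n$. We give a series condition on $\gamma_n$ and $\delta_n$ under which a clipped procedure converges with probability one and in every moment. The errors are conditionally uniformly integrable martingale differences. The regression functions satisfy a separation condition, and also a mild growth condition if the products of consecutive $\gamma_n$ are unbounded. The series condition is necessary for the existence of any procedure converging with probability one, provided that these products are bounded, or $\gamma_n-1\le C\delta_n$, or $\gamma_n$ is nonincreasing. For nonincreasing $\gamma_n\ge1$ and $\delta_n$ it reduces to $(\gamma_n-1+\delta_n)\log n\to0$. Convergence in the mean square is characterized in the same cases.

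*AMS subject classifications.* Primary 62L20; Secondary 60F15.

*Key words and phrases.* Stochastic approximation, moving root, necessary and sufficient conditions, clipping.

**1. Introduction.** Dupač [6] adapted the method of Robbins and Monro [10] to a root which moves while it is being sought. Uosaki [13] allowed the nonlinear trend $\theta_{n+1}=g_n(\theta_n)+v_n$, with $g_n$ known and $\gamma_n$-Lipschitz. Assuming bounded error variances and growth conditions on the regression functions, he proved that a scalar recursion with gains $a_n$ converges in the mean square and with probability one if

$$\sum(\gamma_n-1)^+<\infty,\qquad v_n=o(a_n),\qquad \sum a_n=\infty,\qquad\sum a_n^2<\infty. \tag{1}$$

Chen and Uosaki [4] treated the multidimensional problem by means of varying truncations, and Ruppert [11] treated roots which depend on an observed covariate. Bounds on the tracking error were obtained by Belitser and Serra [1] for a parameter in a compact set, and by Cutler, Drusvyatskiy and Harchaoui [5] under strong convexity. Khodadadian [8] gives upper and lower bounds on the cumulative squared error in affine problems. For a fixed root, square summability of the gains can be relaxed to $\sum a_n^p<\infty$ when the errors have $p$th moments [9], and to $\sum e^{-c/a_n}<\infty$ for all $c>0$ when they are sub-Gaussian [2]. This last fact and the high probability bounds of [5] already point to the rate $o(1/\log n)$ for light-tailed errors.

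Here we ask for which trends there is any convergent procedure at all. We have not found a necessary and sufficient condition of this kind in the literature.

In Section 2 we construct a procedure for errors which need not have any moment beyond the first. Under the assumptions A1–A4 stated there, it covers all trends satisfying (1), and also trends with $(\gamma_n-1)^++\delta_n=o(1/\log n)$, where $\delta_n$ is a known bound on $|v_n|$.

In Section 3 we prove lower bounds which hold for all procedures, even with a linear regression function and normal errors. They show that our condition on $\delta_n$ is always necessary, and that our condition on $\gamma_n$ is necessary under a regularity assumption. In particular, the question is settled for every sequence $\delta_n$ and every sequence $\gamma_n$ allowed by (1).

**2. Convergence to a moving root.** At time $n$ a procedure chooses $x_n\in R^d$, using the earlier observations and possibly a randomization, and observes

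$$y_n=M_n(x_n)+w_n .$$

The measurable functions $M_n$ and the roots $\theta_n$ of $M_n(x)=\alpha$ are nonrandom and unknown, and

$$\theta_{n+1}=g_n(\theta_n)+v_n .$$

The point $x_n$ is both the design point and the estimate of $\theta_n$. Let $\mathcal F_n$ be the history before time $n$, and let $\mathcal G_n$ include in addition the randomization which determines $x_n$.

The procedure may use $\alpha$, the maps $g_n$, and two sequences $\gamma_n>0$, $\delta_n\ge0$. For $1\le k\le n$ put

$$\Gamma_{k,n}=\prod_{j=k}^{n-1}\gamma_j,\qquad \Delta_{k,n}=\sum_{j=k}^{n-1}\delta_j\Gamma_{j+1,n}.$$

We speak of the *bounded case* if $\sup_{k\le n}\Gamma_{k,n}<\infty$, and of the *unbounded case* otherwise. For $\varepsilon>0$ and $G\ge1$ define

$$L_n(\varepsilon)=\max\{l<n:\Delta_{n-l,n}\le\varepsilon\},$$

$$N_n(G)=\max\{l<n:\Gamma_{k,n}\le G\text{ for }n-l\le k\le n\}.$$

These count the recent observations which have not been made obsolete by drift and by expansion, respectively. Note that $\Delta_{k,n}$ is nonincreasing in $k$. We use a weak and a strong condition on the trend.

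**(W)** For some $G$ and every $\varepsilon>0$, $L_n(\varepsilon)\to\infty$ and $N_n(G)\to\infty$.

**(S)** For some $G$ and all $\varepsilon,c>0$,

$$\sum_n e^{-cL_n(\varepsilon)}<\infty,\qquad \sum_n e^{-cN_n(G)}<\infty .$$

The scheme has as parameters a number $H\ge1$, integers $1=t_1<t_2<\cdots$, and integers $b_i\ge2$. Put

$$A=2H^2,\quad \ell_i=\lfloor (t_{i+1}-t_i)/2\rfloor,\quad \tau_i=(\log b_i)^{-1/4},\quad \psi_b(y)=\frac{y}{\max(b,|y|)}.$$

It carries a centre $z_n$ and a scale $s_i$, starting from any fixed $z_1$ and $s_1=1$. Period $i$ consists of the times $t_i\le n<t_{i+1}$. Its first $\ell_i$ times are *correction steps*:

$$x_n=z_n,\qquad z_{n+1}=g_n\big(z_n+a_i\psi_{b_i}(\alpha-y_n)\big),\qquad a_i=b_i^4s_i/\ell_i. \tag{2}$$

Its remaining times are *test steps*, at which $z_{n+1}=g_n(z_n)$.

- If $s_i=1$, take $x_n=z_n$, and record a signal if $|y_n-\alpha|>\tau_i^{-2}$.
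- If $s_i>1$, take $x_n=z_n+b_is_i\xi_n$, with $\xi_n$ uniform on the unit sphere and independent of $\mathcal F_n$. Record a signal if $\langle y_n-\alpha,\xi_n\rangle<0$.

There is an *alarm* if the proportion of signals among the test steps exceeds $\tau_i$. In the unbounded case put

$$s_{i+1}=As_i\ \text{ after an alarm},\qquad s_{i+1}=\max(1,s_i/A)\ \text{ otherwise}. \tag{3}$$

In the bounded case ignore the alarms and keep $s_i=1$.

Clipping is a familiar protection against heavy tails; see [1], [12]. An expanding trend can outrun clipped steps, and rule (3) is there to recapture the root. It is modelled on the zooming device of quantized control [3].

**THEOREM 1.** *Assume the following, with constants and functions which need not be known.*

**A1** *For each $\eta>0$ there is $\rho(\eta)>0$ such that, for all $n$ and $|x-\theta_n|\ge\eta$,*

$$\langle M_n(x)-\alpha,\,x-\theta_n\rangle\ge\rho(\eta)\,|x-\theta_n|\,(1+|M_n(x)-\alpha|).$$

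**A2** *There is a finite nonrandom function $\phi$, with $\phi(u)\to0$ as $u\to\infty$, such that*

$$E(w_n\mid\mathcal G_n)=0,\qquad E(|w_n|1_{\{|w_n|>u\}}\mid\mathcal G_n)\le\phi(u).$$

**A3** *For all $n,x,y$, $|g_n(x)-g_n(y)|\le\gamma_n|x-y|$ and $|v_n|\le K_1\delta_n$.*

**A4** *In the unbounded case only, there are $K_2,K_3>0$ such that, for all $n$,*

$$|M_n(x)-\alpha|\le K_2\quad\text{if }|x-\theta_n|\le1,$$

$$|M_n(x)-\alpha|\ge K_3\log|x-\theta_n|\quad\text{if }|x-\theta_n|\ge1.$$

*If* (W) *holds, the parameters can be chosen from $\{\gamma_n\}$ and $\{\delta_n\}$ alone so that*

$$\lim_{n\to\infty}E|x_n-\theta_n|^p=0\qquad\text{for every }p\ge1. \tag{4}$$

*If* (S) *holds, they can be so chosen that, in addition,*

$$\Pr\{\lim_{n\to\infty}(x_n-\theta_n)=0\}=1. \tag{5}$$

PROOF. We may take $\alpha=0$. By A2, $E(|w_n|\mid\mathcal G_n)\le K_4=1+\phi(1)$. Write $e_n=|z_n-\theta_n|$. The words "for large $i$" always refer to a nonrandom threshold, which may depend on the quantities in A1–A4 and on the numbers $\eta$ and $p$ below.

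*Step 1. Choice of the parameters.* Let $L_n^{(m)}=\min\{L_n(1/m),N_n(G)\}$. Choose $1=n_1<n_2<\cdots$ such that, for $m\ge2$, we have $L_n^{(m)}\ge m$ when $n\ge n_m$. Under (S) require also

$$\sum_{n\ge n_m}\exp(-L_n^{(m)}/m)\le2^{-m}.$$

For $n_m\le n<n_{m+1}$ put $L_n^*=L_n^{(m)}$ and $\varepsilon_n=1/m$. Then $L_n^*\to\infty$, and under (S), $\sum e^{-cL_n^*}<\infty$ for every $c>0$.

Let $t_{i+1}$ be the first $n>t_i$ for which $n-t_i>L_n^*$ or $n=2t_i$. For $t_i\le k\le n<t_{i+1}$ we then have $\Gamma_{k,n}\le G$ and $\Delta_{k,n}\le\varepsilon_{t_i}$. For $n=t_{i+1}$ and large $i$, the inequality $L_n^*\ge1$ gives $\gamma_{n-1}\le G$ and $\delta_{n-1}\le\varepsilon_{t_i}$. Thus, with $H=G^2$ and $i$ large,

$$\Gamma_{k,n}\le H,\qquad\Delta_{k,n}\le(G+1)\varepsilon_{t_i}\qquad(t_i\le k\le n\le t_{i+1}). \tag{6}$$

In the bounded case enlarge $H$ so that it bounds every $\Gamma_{k,n}$.

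Since $t_{i+1}-t_i\ge\min(L^*_{t_{i+1}},i)$, we have $\ell_i\to\infty$, and under (S), $\sum e^{-c\ell_i}<\infty$ for every $c>0$. Choose $1=i_2<i_3<\cdots$ such that, for $m\ge3$, we have $\ell_i\ge m^{14}$ when $i\ge i_m$. Under (S) require also $\sum_{i\ge i_m}\exp(-\ell_i/m^7)\le2^{-m}$. Put $b_i=m$ for $i_m\le i<i_{m+1}$, and $\pi_i=\exp(-\ell_i/b_i^7)$. Then $b_i\to\infty$, and for large $i$

$$b_i\le b_{i+1}\le b_i+1,\qquad \ell_i\ge b_i^{14},\qquad\pi_i\le e^{-b_i^7}. \tag{7}$$

Under (S), $\sum\pi_i<\infty$.

*Step 2. The effect of clipping.* Fix $\eta_0>0$. Suppose $|x_n-\theta_n|\ge\eta_0$, and let $u$ be the unit vector in the direction of $x_n-\theta_n$. We claim that, for $b$ beyond a nonrandom threshold independent of $n$,

$$E(\langle\psi_b(y_n),u\rangle\mid\mathcal G_n)\ge2b^{-2}. \tag{8}$$

Write $M=M_n(x_n)$ and $\rho=\rho(\eta_0)$. If $|M|\le b/2$, then

$$|b\psi_b(y_n)-y_n|=(|y_n|-b)^+\le|w_n|1_{\{|w_n|>b/2\}},$$

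so the expectation is at least $(\rho-\phi(b/2))/b$.

If $|M|>b/2$, then $\langle\psi_b(M),u\rangle\ge\rho/2$. The map $b\psi_b$ is the projection on a ball, so $\psi_b$ is $b^{-1}$-Lipschitz and the expectation is at least $\rho/2-K_4/b$. This proves (8).

*Step 3. The error during one period.* Fix $0<\eta\le1$. In Steps 3 to 5 we take $i$ large, omit the index $i$, and use a prime for the index $i+1$.

For $t\le n\le t'$ put $\beta_n=\max_{n\le m\le t'}\Gamma_{n,m}$ in the unbounded case, and $\beta_n=\sup_{m\ge n}\Gamma_{n,m}$ in the bounded case. In both cases $1\le\beta_n\le H$, and $\gamma_n\beta_{n+1}\le\beta_n$ for $n<t'$. Set

$$D_n=K_1\Delta_{t,n},\qquad F_n=\beta_n(e_n-D_n)^+ .$$

Then $F_t=\beta_te_t$, and (6) gives $\beta_ne_n\le F_n+\eta/2$.

Let $\tilde e_n=|z_n-\theta_n-a\psi_b(y_n)|$ at a correction step, and $\tilde e_n=e_n$ at a test step. Since $e_{n+1}\le\gamma_n\tilde e_n+K_1\delta_n$ and $D_{n+1}=\gamma_nD_n+K_1\delta_n$,

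$$F_{n+1}\le\beta_n(\tilde e_n-D_n)^+ . \tag{9}$$

So $F_n$ increases by at most $Ha$ at a correction step and does not increase at a test step. In particular we always have

$$\beta_ne_n\le\beta_te_t+Hb^4s+1\qquad(t\le n\le t'). \tag{10}$$

We improve this by an exponential drift argument of the type used by Hajek [7]. Put $r=\eta s/(6H)$ and $\lambda=1/(Hab^2)$. By (7), $a\le r/b^2$.

Consider a correction step. If $e_n-D_n<r$, then $F_{n+1}\le2Hr$. Otherwise $\tilde e_n\ge D_n$, $e_n\ge r\ge\eta/(6H)$, and

$$\tilde e_n\le\frac{\tilde e_n^2+e_n^2}{2e_n}\le e_n-a\zeta_n+\frac{a}{2b^2},\qquad\zeta_n=\frac{\langle\psi_b(y_n),z_n-\theta_n\rangle}{e_n}.$$

Here $|\zeta_n|\le1$, and $E(\zeta_n\mid\mathcal F_n)\ge2b^{-2}$ by (8). Let $\mu=\lambda\beta_na$, so that $\lambda a\le\mu\le b^{-2}$. By (9) and Hoeffding's lemma,

$$E(e^{\lambda(F_{n+1}-F_n)}\mid\mathcal F_n)\le\exp\Big(-\frac{2\mu}{b^2}+\frac{\mu^2}2+\frac{\mu}{2b^2}\Big)\le e^{-\lambda a/b^2}.$$

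Combining the two alternatives and iterating, we get for $k\le\ell$

$$E(e^{\lambda F_{t+k}}\mid\mathcal F_t)\le e^{\lambda(F_t-ka/b^2)}+ke^{2\lambda Hr}.$$

By Markov's inequality, the bounds

$$F_{t+k}\le(F_t-ka/b^2)^++(2H+1)r\qquad(1\le k\le\ell)$$

all hold outside an event of conditional probability at most

$$2\ell^2e^{-\lambda r}=2\ell^2\exp\{-\eta\ell/(6H^2b^6)\}\le\pi/2 .$$

The last inequality uses $b\to\infty$ and $\ell/b^7\ge\ell^{1/2}$. Now $\ell a/b^2=b^2s$ and $(2H+1)r\le\eta s/2$. Outside that event, therefore,

$$\beta_ne_n\le\beta_te_t+\eta s\qquad(t\le n\le t'), \tag{11}$$

$$\beta_ne_n\le(\beta_te_t-b^2s)^++\eta s\qquad(t+\ell\le n\le t'). \tag{12}$$

*Step 4. The test.* This step concerns the unbounded case. Let $q_n$ be the probability, given $\mathcal F_n$, of a signal at the test step $n$. We show that

$$q_n\le\tau/2\ \text{ if }e_n\le s,\qquad q_n\ge2\tau\ \text{ if }e_n\ge2bs. \tag{13}$$

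First let $s=1$. If $e_n\le1$, then $q_n\le(K_2+K_4)\tau^2$. If $e_n\ge2b$, then $|M_n(x_n)|\ge K_3\tau^{-4}$, so $1-q_n\le K_4/(K_3\tau^{-4}-\tau^{-2})$. As $\tau\to0$, (13) follows.

Now let $s>1$. Put $\rho=\rho(1)$, and let $u$ be the direction of $x_n-\theta_n$. We use the inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$ in two situations.

(a) If $e_n\le s$, then $|x_n-\theta_n|\ge b-1$ and $|u-\xi_n|\le2/b\le\rho/2$.

(b) If $e_n\ge2bs$, then $|x_n-\theta_n|\ge b$. Let $u_0$ be the direction of $z_n-\theta_n$. The event $|\xi_n+u_0|\le\rho/6$ has a conditional probability $p_0>0$ depending only on $\rho$ and $d$. Suppose that it occurs. From

$$x_n-\theta_n=(e_n-bs)u_0+bs(\xi_n+u_0)$$

we get $|u-u_0|\le\rho/3$, and hence $|u+\xi_n|\le\rho/2$.

By A1 and A4, $\langle M_n(x_n),\xi_n\rangle$ is positive in (a), negative in (b), and in both has absolute value at least $\frac12\rho K_3\log(b-1)$. The conditional probability that $|w_n|$ reaches this value is $O(\tau^4)$. So $q_n=O(\tau^4)$ if $e_n\le s$, and $q_n\ge p_0(1-O(\tau^4))$ if $e_n\ge2bs$. This proves (13).

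There are at least $\ell$ test steps. By Azuma's inequality, the proportion of signals is within $\tau/2$ of the average of the $q_n$, except with conditional probability at most $2e^{-\ell\tau^2/8}\le\pi/2$.

We have thus obtained an event $\Omega_i$ with $\Pr(\Omega_i^c\mid\mathcal F_{t_i})\le\pi_i$ on which (11) and (12) hold. In the unbounded case it has two further properties: there is no alarm if $e_n\le s$ at all test steps, and there is an alarm if $e_n\ge2bs$ at all test steps.

*Step 5. Recovery from large errors.* We construct $\mathcal F_{t_i}$-measurable variables $V_i\ge1$ such that

$$V'\le\max(1,V/2)\quad\text{on }\Omega_i, \tag{14}$$

$$V'\le2^{b^5}V\quad\text{and}\quad|x_n-\theta_n|\le b^5V\quad(t\le n<t')\quad\text{always}, \tag{15}$$

$$V=1\ \text{ implies }\ s=1\text{ and }e_t\le b. \tag{16}$$

In the bounded case the weights $\beta_n$ do not depend on the period. Take $U=\beta_te_t$ and $V=2^{(U-1)^+}$. By (12), $(U'-1)^+\le(U-2)^+$ on $\Omega_i$, which is (14). Property (15) follows from (10), and (16) is clear.

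In the unbounded case write $e=e_t$ and $e'=e_{t'}$, and take

$$V=\max\{s,\ e^2/(b^2s)\}.$$

Again (16) is clear. Recall that $s/A\le s'\le As$ and $b'\ge b$. Since $e\le b\sqrt{sV}$ and $1\le s\le\sqrt{sV}\le V$, (10) gives $e_n\le3Hb^4\sqrt{sV}$. Hence $V'\le9AH^2b^6V$ and $|x_n-\theta_n|\le(3Hb^4+b)V$, which imply (15). To prove (14) we work on $\Omega_i$ and distinguish two cases.

Suppose $He\le b^2s$. By (12), $e_n\le s$ for $t+\ell\le n\le t'$. There is therefore no alarm, and $e'\le s\le bs'$. Consequently

$$V'=s'=\max(1,s/A)\le\max(1,V/2).$$

Suppose $He>b^2s$. Then $s\le H^2V/b^2$, so $s'\le As\le V/2$. Also $e'\le He$ by (12). If there is an alarm,

$$\frac{e'^2}{b'^2s'}\le\frac{H^2e^2}{Ab^2s}\le\frac V2 .$$

If there is none, then $e_n<2bs$ at some test step. No correction follows this step within the period, so (6) gives $e'\le2Hbs+1\le3Hbs$. Hence

$$\frac{e'^2}{b'^2s'}\le9AH^2s\le\frac{9AH^4}{b^2}V\le\frac V2 .$$

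This proves (14).

*Step 6. Conclusion.* Let $i$ be large and $B_i=\{V_{i-1}=1\}\cap\Omega_{i-1}\cap\Omega_i$. On $B_i$, (14) and (16) give $s_{i-1}=s_i=1$. Since $Hb_{i-1}\le b_{i-1}^2$, (12) and (16) give $e_{t_i}\le\eta$. By (11),

$$|x_n-\theta_n|\le2H\eta\qquad(t_i\le n<t_{i+1})\quad\text{on }B_i. \tag{17}$$

Under (S), with probability one $\Omega_i$ occurs for all but finitely many $i$. By (14) the same is then true of $\{V_i=1\}$, and hence of $B_i$. As $\eta$ is arbitrary, (5) follows.

To prove (4), put $m_i=b_i^{5p}E(V_i^p1_{\{V_i>1\}})$. This is finite, because $s_i\le A^i$ and each correction has a nonrandom bound. By (14), (15) and (7), for large $i$,

$$m_{i+1}\le(b_{i+1}/b_i)^{5p}\big\{2^{-p}m_i+\pi_i2^{pb_i^5}(m_i+b_i^{5p})\big\}\le\tfrac34m_i+o(1).$$

So $m_i\to0$. For $n$ in period $i$, (15) and (17) give

$$E|x_n-\theta_n|^p\le(2H\eta)^p+m_i+b_i^{5p}\{\Pr(V_{i-1}>1)+\pi_{i-1}+\pi_i\}.$$

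The last term tends to zero by (7) and the bound $\Pr(V_{i-1}>1)\le m_{i-1}b_{i-1}^{-5p}$. This proves (4). ∎

REMARK 1. Put $\kappa_n=(\gamma_n-1)^++\delta_n$. Then $\kappa_n\to0$ implies (W), and

$$\sum_n e^{-c/\kappa_n}<\infty\quad\text{for every }c>0 \tag{18}$$

implies (S), terms with $\kappa_n=0$ being read as zero. Condition (18) holds if $\kappa_n\log n\to0$, and also if $\sum\kappa_n^p<\infty$ for some $p>0$.

Indeed, let $\varepsilon\le1$ and $l_n=1+\min\{L_n(\varepsilon),N_n(2)\}$. If $\kappa_k+\cdots+\kappa_{n-1}\le\varepsilon/2$, then $\Gamma_{j,n}\le2$ for $k\le j\le n$, and $\Delta_{k,n}\le\varepsilon$. So either $l_n=n$, or some $j$ with $n-l_n\le j<n$ has $\kappa_j>\varepsilon/(2l_n)$. In the second case

$$l_n\ge(n-j)/2+\varepsilon/(4\kappa_j).$$

This shows that $l_n\to\infty$ if $\kappa_n\to0$. Summing first over $n>j$ and then over $j$ shows that (18) gives $\sum e^{-cl_n}<\infty$.

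REMARK 2. For $d=1$, A1 says only that $M_n(x)-\alpha$ has the sign of $x-\theta_n$ and is bounded away from zero, uniformly in $n$, on $|x-\theta_n|\ge\eta$. It follows from condition C2 of [13], understood as a condition on $M_n-\alpha$ which is uniform in $n$. Bounded conditional variances give the tail bound in A2. Under (1) we are in the bounded case, and $\delta_n=a_n$ gives $\sum\kappa_n^2<\infty$.

Thus Theorem 1 applies to all problems of Uosaki's Theorem 1 with a fixed starting point, and it needs neither monotonicity nor any growth condition for them.

REMARK 3. The scheme of [13] cannot itself reach this range. Take $d=1$, $g_n(x)=x$, $M_n(x)=\alpha+x-\theta_n$ and $v_n=n^{-1/2}$. Its error $f_n=x_n-\theta_n$ satisfies

$$f_{n+1}=(1-a_n)(f_n-v_n)-a_nw_{n+1}.$$

If $\sum a_n^2<\infty$, take $w_n=0$ and sum over $m\le n<2m$. The $v_n$ add up to at least $(m/2)^{1/2}$ and the $a_n$ to $o(m^{1/2})$, so $f_n$ is unbounded.

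If $\sum a_n^2=\infty$, put $c_n=\min(a_n,1)$. Take independent errors with $w_{n+1}=\pm1/c_n$, each with probability $c_n^2/2$, and $w_{n+1}=0$ otherwise. They have variance one. Given the past, $|f_{n+1}|\ge1$ has probability at least $c_n^2/2$, so this happens infinitely often with probability one.

**3. Necessity of the conditions on the trend.** Consider the *normal model*

$$g_n(x)=\gamma_nx,\qquad M_n(x)=\alpha+x-\theta_n,\qquad|v_n|\le\delta_n,$$

with arbitrary $\theta_1$ and independent standard normal errors. It satisfies A1–A4. Put

$$Q_n=\sum_{k=1}^n\Gamma_{k,n}^{-2}.$$

**THEOREM 2.** *Let $\gamma_n>0$ and $\delta_n\ge0$ be arbitrary.*

(i) *If some procedure has $x_n-\theta_n\to0$ in probability for every sequence of roots in the normal model, then $L_n(\varepsilon)\to\infty$ for all $\varepsilon>0$, and $Q_n\to\infty$.*

(ii) *If this convergence holds with probability one, then for all $\varepsilon,c>0$*

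$$\sum_ne^{-cL_n(\varepsilon)}<\infty,\qquad\sum_ne^{-cQ_n}<\infty .$$

PROOF. We may assume $d=1$, by keeping the roots on one axis and regarding the other coordinates of the errors as a randomization. Then $x_n$ is a function of an independent randomization and of the variables

$$Z_k=x_k-y_k+\alpha=\theta_k-w_k,\qquad k<n.$$

By Fubini's theorem and bounded convergence, the assumed convergence persists when the roots are drawn at random, independently of the errors and the randomization.

Let $\Phi$ be the standard normal distribution function, and choose $c_0>0$ with $\Phi(-u)\ge c_0e^{-u^2}$ for $u\ge0$. We use Lévy's form of the Borel–Cantelli lemma: adapted events occur infinitely often, almost surely, where their successive conditional probabilities have an infinite sum.

*The drift.* Fix $\varepsilon$. For each $n$ with $L_n(\varepsilon)<n-1$, let $J_n$ be the integer interval $(k,n]$ with $k=n-L_n(\varepsilon)-1$. Then $|J_n|=L_n(\varepsilon)+1$ and $\Delta_{k,n}>\varepsilon$.

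Take any infinite disjoint family of these intervals, and let $0<h\le\varepsilon$. To each member $J=(k,n]$ attach an independent fair variable $\omega_J\in\{0,1\}$. Let $q$ be the first index in $J$ with $\Delta_{k,q}>\varepsilon$, and put

$$v_j=\omega_Jh\delta_j/\Delta_{k,q}\qquad(k\le j<q).$$

Let $\theta_1$ and all other $v_j$ be zero. Then $|v_j|\le\delta_j$, and for $k<j\le q$

$$\theta_j=\Gamma_{k,j}\theta_k+\omega_Jd_j,\qquad d_j=h\Delta_{k,j}/\Delta_{k,q}\in[0,h],\qquad d_q=h.$$

Let $\mathcal H_k$ be generated by the randomization and by $\theta_j,w_j$ for $j\le k$. Given $\mathcal H_k$, every decision about $\omega_J$ based on $Z_{k+1},\dots,Z_q$ errs with probability at least $\Phi(-\frac12(\sum d_j^2)^{1/2})$. Choosing the possible value of $\theta_q$ nearer to $x_q$ is such a decision. Hence

$$\Pr(|x_q-\theta_q|\ge h/2\mid\mathcal H_k)\ge c_0e^{-h^2|J|/4}. \tag{19}$$

If $L_n(\varepsilon)$ does not tend to infinity, there is an infinite disjoint family with bounded $|J|$. Then (19) excludes convergence in probability.

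Suppose now that $L_n(\varepsilon)\to\infty$ but $\sum e^{-cL_n(\varepsilon)}=\infty$. The terms with $L_n(\varepsilon)=n-1$ have a finite sum, so $\sum e^{-c|J_n|}=\infty$. Go through the $J_n$ in order of size, keeping each one which is disjoint from those already kept. Every $J_n$ meets a kept interval $J$ with $|J|\le|J_n|$, and at most $2l$ intervals of size $l\ge|J|$ meet a given $J$. Therefore

$$\infty=\sum_ne^{-c|J_n|}\le\sum_{J\text{ kept}}\ \sum_{l\ge|J|}2le^{-cl}\le C\sum_{J\text{ kept}}e^{-c|J|/2},$$

where $C$ depends only on $c$. Apply (19) to the kept intervals in their order in time, with $h^2\le2c$. By Lévy's lemma, $|x_n-\theta_n|\ge h/2$ infinitely often with probability one, which excludes the convergence assumed in (ii).

*The expansion.* Take $v_n=0$ and $\theta_1$ standard normal. Write $\Gamma_n=\Gamma_{1,n}$ and $S_n=1+\sum_{k\le n}\Gamma_k^2$. Let $\mathcal Z_n$ be generated by the randomization and $Z_1,\dots,Z_n$. Given $\mathcal Z_n$, the root $\theta_n$ is normal with mean $\mu_n$ and variance $P_n$, where

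$$\theta_n-\mu_n=\frac{\Gamma_n}{S_n}\Big(\theta_1+\sum_{k\le n}\Gamma_kw_k\Big),\qquad\frac1{2Q_n}\le P_n=\frac{\Gamma_n^2}{S_n}\le\frac1{Q_n}. \tag{20}$$

Convergence in probability forces $P_n\to0$, that is, $Q_n\to\infty$. This completes (i).

Assume convergence with probability one, and let $T_m=\{\sup_{n\ge m}|x_n-\theta_n|\le\varepsilon\}$. By martingale convergence,

$$\liminf_n\Pr(|x_n-\theta_n|\le\varepsilon\mid\mathcal Z_n)\ge\Pr(T_m\mid\mathcal Z_\infty),$$

and the right side increases to one almost surely as $m\to\infty$. An interval of conditional probability greater than $\frac12$ contains the median $\mu_n$. Thus $|x_n-\mu_n|\le\varepsilon$ eventually. It follows that $\theta_n-\mu_n\to0$ with probability one.

Suppose $\sum e^{-cQ_n}=\infty$, and let $I_j=\{n:2^j\le S_n<2^{j+1}\}$. We have $\sum_{n\in I_j}P_n\le2$, and so $\sum_{n\in I_j}Q_n^{-1}\le4$. In each nonempty $I_j$ there is therefore an index $n_j$ minimizing $Q_n$, and

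$$\sum_{n\in I_j}e^{-cQ_n}\le4\sup_{n\in I_j}Q_ne^{-cQ_n}\le Ce^{-cQ_{n_j}/2}.$$

Hence $\sum e^{-cQ_{n_j}/2}$ diverges along the even $j$ or along the odd $j$.

If $m<n$ are consecutive indices $n_j$ of that parity, then $S_n\ge2S_m$. By (20), given $\theta_1,w_1,\dots,w_m$, the variable $\theta_n-\mu_n$ is normal with variance

$$P_n(1-S_m/S_n)\ge1/(4Q_n).$$

Whatever its mean, its absolute value is at least $h$ with conditional probability at least $c_0e^{-4h^2Q_n}$. For $h^2=c/8$, Lévy's lemma contradicts $\theta_n-\mu_n\to0$. ∎

Theorems 1 and 2 together give the following characterization. We call a mode of convergence *attainable* if there is a procedure, allowed to depend on $\alpha$, $\{g_n\}$, $\{\gamma_n\}$ and $\{\delta_n\}$, for which $x_n-\theta_n\to0$ in that mode whenever A1–A4 hold.

**THEOREM 3.** *Assume one of the following.*

**B1** $\sup_{k\le n}\Gamma_{k,n}<\infty$.

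**B2** *For some $C>0$ and all $n$, $\gamma_n-1\le C\delta_n$.*

**B3** *The sequence $\gamma_n$ is nonincreasing.*

*Then convergence with probability one is attainable if and only if* (S) *holds. Convergence in the mean square, and likewise convergence in probability, is attainable if and only if* (W) *holds.*

*If $\gamma_n\ge1$ and both $\gamma_n$ and $\delta_n$ are nonincreasing, then* (S) *and* (W) *are equivalent, respectively, to*

$$(\gamma_n-1+\delta_n)\log n\to0\qquad\text{and}\qquad\gamma_n-1+\delta_n\to0. \tag{21}$$

PROOF. Sufficiency is Theorem 1. Necessity follows from Theorem 2 once we find $G$ and $K_5$ with

$$\min\{L_n(1),Q_n\}\le K_5(1+N_n(G))\qquad\text{for all }n. \tag{22}$$

Under B1, $N_n(G)=n-1\ge L_n(1)$ for large $G$.

Under B2,

$$\Gamma_{k,n}-1=\sum_{j=k}^{n-1}(\gamma_j-1)\Gamma_{j+1,n}\le C\Delta_{k,n},$$

so $N_n(1+C)\ge L_n(1)$.

Under B3 we may assume that every $\gamma_n>1$, since otherwise B1 holds. Let $N=N_n(2)$. If $N=n-1$, then $Q_n\le N+1$. Otherwise $\Gamma_{n-N-1,n}>2$, and by monotonicity every earlier run of $N+1$ factors also has product greater than 2. Hence $Q_n\le(N+1)\sum_{j\ge0}4^{-j}$. This proves (22).

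For the last assertion, Remark 1 shows that the conditions (21) imply (S) and (W), respectively. Conversely, monotonicity gives $L_n(1)\delta_n\le1$ and $N_n(G)(\gamma_n-1)\le G$, so that

$$\kappa_n\min\{L_n(1),N_n(G)\}\le1+G.$$

Thus (W) implies $\kappa_n\to0$, and (S) implies (18). The terms of (18) are nonincreasing, so $ne^{-c/\kappa_n}\to0$ for every $c>0$. This gives $\kappa_n\log n\to0$. ∎

REMARK 4. For irregular drifts the criterion is not a rate in $n$. Let $\gamma_n=1$, and let $\delta_n$ vanish except on disjoint runs, the $j$th consisting of $l_j$ terms equal to $1/l_j$. Wherever the runs are placed, convergence with probability one is attainable exactly when $\sum e^{-cl_j}<\infty$ for all $c>0$. Sufficiency follows from (18). Necessity holds because $L_n(\frac12)\le l_j$ just after the $j$th run.

REMARK 5. Some advance bound on the drift is needed; in (1) it is supplied by the gains. In the scalar normal model with $\gamma_n=1$, no single procedure converges in probability for all square summable drifts.

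To see this, take an eventually constant root sequence on which the procedure converges, and add $l$ increments of size $1/l$, ending at time $n$. The likelihood ratio of the first $n$ observations has second moment at most $e^l$, whatever $n$ is. By the Cauchy–Schwarz inequality, for large $n$ the estimate $x_n$ is still within $\frac12$ of the old root with probability at least $\frac12$. It is then at least $\frac12$ from the new root. Repeating this at later and later times with $l=2,4,8,\dots$ gives a square summable drift on which the procedure fails.

**4. Concluding remarks.** Theorem 3 does not extend as stated to all sequences $\gamma_n$. Let $\gamma_{2j-1}=1/j$, $\gamma_{2j}=j$ and $\delta_n=0$. Then (W) fails. Yet Theorem 1 applies along the odd times to the 1-Lipschitz maps $g_{2j}\circ g_{2j-1}$, and at even times one can use $x_{2j}=g_{2j-1}(x_{2j-1})$. For sequences violating (22) we have the sufficient conditions of Theorem 1 and the necessary conditions of Theorem 2, but no exact criterion.

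The parameters of the scheme were chosen to make the proof short, and no rate of convergence is claimed. We also leave open whether A4 can be removed in the unbounded case.
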